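# Gaussian equivalence in total variation for high-dimensional tensor contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contracting a noise tensor of order $d\ge3$ along reference directions gives a random matrix with long-range dependence. Liu, Wang and Yao found that, for $d=3$, the skewness of the noise shifts its linear spectral statistics. We ask whether the spectrum retains anything else about the noise law. For polynomially delocalized directions and mildly smooth noise, it does not. When $d\ge4$, the joint law of all eigenvalues approaches its Gaussian counterpart in total variation. When $d=3$, the likelihood ratio is asymptotically an explicit function of the trace of the cube. The result covers all rotation-invariant statistics, arbitrary low-rank signals, and up to $N^{1/2-\delta}$ directions per mode, where $N$ is the matrix size. The exponent $1/2$ is sharp. We also find the asymptotic total variation distance for the matrix itself, which can tend to one while the spectra remain contiguous.

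## 1 Introduction

Multiway data from imaging, genomics and video analysis are often described by a low-rank signal observed in noise. For $d\ge3$ and $N=n_1+\cdots+n_d$, the spiked tensor model is
$$T=\sum_{r=1}^{r_0}\beta_r\,x^{(r,1)}\otimes\cdots\otimes x^{(r,d)}+N^{-1/2}X\in\mathbb R^{n_1\times\cdots\times n_d},\tag{1.1}$$
where $X$ has i.i.d. standardized entries with cumulants $\kappa_k$.

Let $\mathbf a=(a^{(1)},\dots,a^{(d)})$ be unit vectors. The blockwise contraction $\Phi_d(T,\mathbf a)$ of [SGC] is the symmetric $N\times N$ matrix with zero diagonal blocks whose $(s,t)$ block has entries
$$\sum_{i_l:\,l\ne s,t}T_{i_1\cdots i_d}\prod_{l\ne s,t}a^{(l)}_{i_l}.$$
We write $R(\mathbf a)=\Phi_d(T,\mathbf a)$ and $M(\mathbf a)=N^{-1/2}\Phi_d(X,\mathbf a)$.

Limiting spectral distributions of contractions were obtained in [GCC, SGC, AG], and outliers for symmetric Gaussian tensors in [MT]. Liu, Wang and Yao [LWY] proved a central limit theorem (CLT) for linear spectral statistics of $M$ and used it to build alignment and matching tests. Their CLT has an unusual feature. For delocalized directions the fourth cumulant drops out, but for $d=3$ the mean contains a multiple of
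$$\kappa_3\,\mathfrak b_1\mathfrak b_2\mathfrak b_3,\qquad \mathfrak b_l=N^{-1/2}\sum_i a_i^{(l)}.$$

This suggests a question. *Is this shift all that the spectrum retains of the noise law?* Linear statistics do not determine gaps, extreme eigenvalues or eigenvector overlaps, and a test could use any of these. We therefore pose the question in total variation.

Available comparison results do not answer it. Local universality theorems for correlated matrices [AEK, EKS] assume a decay of dependence that $M$ lacks. The principle of [BvH] compares spectra as sets, and normalized traces, but not joint eigenvalue laws.

The closest total variation results concern entire matrices. A Wishart matrix approaches a Gaussian one once the sample size exceeds the cube of the dimension [BDER, JL]. The trace of the cube governs that transition [RR], and [DK] treats Wishart tensors. The entropic CLT of Bubeck and Ganguly [BG, Theorem 3] applies to linear images such as $M$. For the flat directions $a^{(l)}=\mathbf 1/\sqrt{n_l}$, and noise with a spectral gap and finite entropy, it bounds the relative entropy by $O(N^{6-d})$. It thus gives Gaussianity for $d\ge7$.

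We make three contributions.

1. We determine the likelihood ratio between general and Gaussian noise on the $\sigma$-field of all rotation-invariant statistics (Theorem 2.1). It tends to one for $d\ge4$ and depends on a single cubic trace for $d=3$. The theorem treats a growing family of contractions jointly, and its restriction on their number is sharp in the exponent (Proposition 2.1).
2. We determine the total variation distance for the matrix itself (Theorem 3.1). For flat directions, skewed noise and comparable dimensions, it tends to $1$ for $d=3$, stays away from $0$ and $1$ for $d=4$, and tends to $0$ for $d\ge5$. So the first result cannot be obtained by showing that $M$ is nearly Gaussian.
3. We deduce that the size and power of every invariant test can be computed under Gaussian noise (§4).

The results are stated in §§2–4. The supplementary §§A–D contain the proofs for §§2–3.

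We use the following notation.

- $G$ is a standard Gaussian tensor, $U'$ is a transpose, and $U^{\circ k}$ is an entrywise power.
- $|\cdot|$ is the Euclidean norm of a vector or tensor, and $\|U\|$ is the operator norm of a matrix.
- With $\Phi$ the normal distribution function, $\mathsf{tv}(s)=2\Phi(|s|/2)-1$ is the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(s,1)$.
- Constants $C,c>0$ may depend on the assumptions and on degrees of polynomials, but not on $N$.

## 2 The likelihood ratio for invariant statistics

Fix nonzero deterministic subspaces $\mathcal A_l\subset\mathbb R^{n_l}$ of reference directions, with orthogonal projections $A_l$. We observe $R(\mathbf a)$ for all unit vectors $a^{(l)}\in\mathcal A_l$. Put
$$m=\max_l\dim\mathcal A_l,\qquad \alpha=\max_{l,i}(A_l)_{ii}.$$
A single contraction corresponds to $m=1$, and then $\alpha=\max_l\|a^{(l)}\|_\infty^2$.

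**Assumption 2.1 (Moments).** The entries of $X$ are i.i.d. with mean zero and variance one. Their law may depend on $N$, but each absolute moment is bounded uniformly in $N$.

**Assumption 2.2 (Dimensions and delocalization).** The integers $d\ge3$ and $r_0\ge0$ are fixed, $\min_l n_l\ge cN$, and $m\alpha\le N^{-\delta}$ for a fixed $\delta>0$.

**Assumption 2.3 (Smoothness).** One of the following holds.

- (a) The entry law dominates a fixed positive multiple of Lebesgue measure on a fixed interval.
- (b) Each entry has an independent $\mathcal N(0,\eta^2)$ summand, where $N^{\delta}\alpha^{d-2}\le\eta^2\le1$.

Some smoothness is necessary, since discrete noise gives a discrete eigenvalue law. Case (b) covers discrete noise after a vanishing amount of Gaussian noise has been added. The strengths and vectors in (1.1) are deterministic and otherwise arbitrary.

### 2.1 Main results

Let $W_l$ be the span of $\mathcal A_l$ and $x^{(1,l)},\dots,x^{(r_0,l)}$. Let $\mathcal G$ be the group of tuples $(O_1,\dots,O_d)$ in which $O_l\in SO(n_l)$ fixes $W_l$ pointwise.

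A statistic is *invariant* if it is unchanged when all the $R(\mathbf a)$ are conjugated by the same matrix $\operatorname{diag}(O_1,\dots,O_d)$ from $\mathcal G$. Examples include:

- the eigenvalues of each $R(\mathbf a)$, and the singular values of its blocks;
- squared overlaps of eigenvectors with reference or signal vectors;
- traces of products of several contractions;
- maxima of these quantities over $\mathbf a$.

Let $\mathbb P_X$ and $\mathbb P_G$ be the laws on the $\sigma$-field of invariant statistics under the noises $X$ and $G$, with the same signal. Let $\ell_N$ be the density of the absolutely continuous part of $\mathbb P_X$ with respect to $\mathbb P_G$.

For $d=3$, put $a_*^{(l)}=A_l\mathbf 1/|A_l\mathbf 1|$, taking any unit vector of $\mathcal A_l$ if $A_l\mathbf 1=0$. Define
$$t_N=\kappa_3\prod_{l=1}^3\frac{|A_l\mathbf 1|}{\sqrt{n_l}},\qquad Y_N=\frac{N^{3/2}}{6\sqrt{n_1n_2n_3}}\operatorname{Tr}M(\mathbf a_*)^3.\tag{2.1}$$
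For $d\ge4$, put $t_N=Y_N=0$.

**Theorem 2.1.** *Under Assumptions 2.1–2.3, $\mathbb P_X$ and $\mathbb P_G$ are mutually contiguous. Under $\mathbb P_G$, the densities $\ell_N$ are uniformly integrable and*
$$\ell_N-\exp\big(t_NY_N-t_N^2/2\big)\longrightarrow0\quad\text{in probability}.\tag{2.2}$$
*Moreover,*
$$d_{\rm TV}(\mathbb P_X,\mathbb P_G)=\mathsf{tv}(t_N)+o(1).\tag{2.3}$$
*The convergence is uniform over the signal.*

The proof is in §D. By (2.2) and uniform integrability, the event $\{t_NY_N\le t_N^2/2\}$ attains the distance (2.3) up to $o(1)$. When $m=1$, this event depends only on the eigenvalues of $M$. This answers the question in §1.

**Corollary 2.1.** *Let $m=1$ and $\mathfrak c_l=n_l/N$. Under Assumptions 2.1–2.3, the total variation distance between the joint laws of the $N$ eigenvalues of $M$, under the noises $X$ and $G$, equals*
$$\mathsf{tv}\Big(\frac{\kappa_3\mathfrak b_1\mathfrak b_2\mathfrak b_3}{\sqrt{\mathfrak c_1\mathfrak c_2\mathfrak c_3}}\Big)+o(1)\quad\text{if }d=3,\qquad o(1)\quad\text{if }d\ge4.$$

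**Remark 2.1.** If $d\ge4$ or $\kappa_3=0$, the two spectra can be coupled so that they are *equal* with probability tending to one. Every Gaussian limit theorem for the eigenvalues, at any scale, then transfers to $X$. For $d=3$ and general $\kappa_3$, every statement that holds with probability tending to one transfers.

When $\alpha\asymp m/N$, Assumption 2.2 allows $m\le N^{1/2-\delta'}$ for any $\delta'>0$. The next result, proved in §C, shows that this exponent cannot be increased.

**Proposition 2.1.** *Let Assumption 2.1 hold with a fixed $\kappa_3\ne0$, and let $n_l\asymp N$. Suppose $\mathcal A_l$ is spanned by the indicators of a partition into $m$ equal groups, so that $\alpha\asymp m/N$. If $m/\sqrt N\to\infty$, then $d_{\rm TV}(\mathbb P_X,\mathbb P_G)\to1$.*

**Remark 2.2.** Delocalization is also needed for $m=1$. For coordinate directions, $\kappa_4$ changes the variance of $\operatorname{Tr}M^2$ [LWY]. We do not treat directions whose maximum norm tends to zero more slowly than every power of $N$.

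### 2.2 Outline of the proof

*Reduction to polynomials.* The contractions are equivalent to an orthogonal projection $PX$ of the noise. Let $F$ be a bounded function of this projection. Interpolating between $G$ and $X$ and expanding in cumulants [KKP] produces terms $\mathbb E\,Q(\nabla)F$, where $Q$ is a polynomial. In §B we bound such a term by $2\|Q\|$ for homogeneous $Q$, where $\|Q\|$ is the norm of the associated Wiener chaos. We start from a crude bound, obtained by splitting the noise law as in [BC], and show that it improves itself.

*Summing the expansion.* The cumulants of $PX$ form a polynomial $V$. If $\|V\|$ is bounded, the expansion sums to a log-normal likelihood ratio (§C). This step uses the small-contraction mechanism of [NP].

*Averaging over rotations.* In Theorem 2.1, $\|V\|$ may be almost as large as $N$, so this summation is unavailable. For invariant $F$, we integrate by parts along infinitesimal rotations, a device familiar from [CM]. This replaces $Q$ by its average over $\mathcal G$, plus a polynomial whose norm is smaller by a factor $O(\sqrt{m\alpha})$. After finitely many iterations only the average of $V$ remains (§D). Invariant polynomials play a related role in the low-degree analysis of [KMW].

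*The surviving term.* A cumulant of order $k$ involves $k$ matrix entries, which leave at most $2k$ indices uncontracted. To survive averaging, it needs at least $k-1$ such indices in each mode. Thus $d(k-1)\le2k$, which forces $d=k=3$.

## 3 The law of the entire matrix $M$

For $S\subset\{1,\dots,d\}$, let $\Pi_S$ act as the identity in the modes of $S$ and as $A_l$ in each other mode $l$. The orthogonal projection onto the sum of the ranges of the $\Pi_S$ with $|S|=2$ is
$$P=\sum_{|S|=2}\Pi_S-(d-2)\sum_{|S|=1}\Pi_S+\binom{d-1}{2}\Pi_\varnothing.\tag{3.1}$$
This can be checked on the joint eigenspaces of the commuting projections $A_l$. For a sufficiently large fixed $K=K(d,\delta)$, define
$$s_k=\sum_{I,J}P_{IJ}^k,\qquad \sigma_N^2=\sum_{k=3}^K\frac{\kappa_k^2s_k}{k!},\tag{3.2}$$
where $I,J$ range over multi-indices.

**Theorem 3.1.** *Under Assumptions 2.1–2.3, the total variation distance between the laws of the family $\{R(\mathbf a)\}$ under the noises $X$ and $G$ is $\mathsf{tv}(\sigma_N)+o(1)$.*

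**Proposition 3.1.** *Suppose also that $m=1$ and $\alpha\le N^{-1+o(1)}$. Write $\pi_{k,l}=\sum_i(a_i^{(l)})^k$. In Theorem 3.1 one may replace $\sigma_N^2$ by*
$$\frac{\kappa_3^2}{6}\Big(6+3\sum_l(N-n_l)\pi_{4,l}+\sum_l\frac{n_1n_2n_3}{n_l}\pi_{3,l}^2\Big)+\frac{\kappa_4^2}{24}\sum_l\frac{n_1n_2n_3}{n_l}\pi_{4,l}^2\qquad(d=3),$$
$$\frac{\kappa_3^2}{6}\sum_{s<t}n_sn_t\prod_{l\ne s,t}\pi_{3,l}^2\quad(d=4),\qquad\qquad 0\quad(d\ge5).$$

Both results are proved in §C. For equal dimensions, flat directions and a fixed noise law, the limiting distances are as follows.

| | Eigenvalues of $M$ | Matrix $M$ |
|---|---|---|
| $d=3$, $\kappa_3\ne0$ | $\mathsf{tv}(\kappa_3)$ | $1$ |
| $d=3$, $\kappa_3=0$ | $0$ | $\mathsf{tv}(\kappa_4/\sqrt8)$ |
| $d=4$ | $0$ | $\mathsf{tv}(\kappa_3)$ |
| $d\ge5$ | $0$ | $0$ |

## 4 Tests for tensor signals

Theorem 2.1 immediately gives the following statement, under both null and alternative hypotheses.

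**Corollary 4.1.** *Under Assumptions 2.1–2.3,*
$$\lim_{L\to\infty}\limsup_{N\to\infty}\ \sup\Big|\mathbb E_X\varphi-\mathbb E_G\big[\varphi\min\{e^{t_NY_N-t_N^2/2},L\}\big]\Big|=0,$$
*where the supremum is over all signals and all invariant tests $0\le\varphi\le1$. If $t_N\to0$, then $\sup|\mathbb E_X\varphi-\mathbb E_G\varphi|\to0$.*

For $d=3$ and $m=1$, centring one reference vector makes $t_N=0$. In the matching problem of [LWY], the directions come from an independent tensor. The corollary then applies conditionally, provided Assumption 2.2 holds with probability tending to one.

For a single contraction, Gaussian calibration needs only $O(N^2)$ random variables. By rotation invariance one may take $a^{(l)}=e_1$, so that only entries of $G$ with at most two indices different from $1$ appear.

We also obtain a coupling without any smoothness.

**Corollary 4.2.** *Let Assumptions 2.1 and 2.2 hold, with $m=1$ and $t_N\to0$. For every $\delta'>0$, there is a coupling of $M$ and its Gaussian version $M_G$ whose ordered eigenvalues satisfy*
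$$\max_i|\lambda_i(M)-\lambda_i(M_G)|=O_{\mathbb P}\big(N^{\delta'}\alpha^{(d-2)/2}\big).$$

*Proof.* We may assume $2\delta'<\delta$. Put $\eta=N^{\delta'}\alpha^{(d-2)/2}$, which tends to zero. Apply Corollary 2.1 to $\sqrt{1-\eta^2}\,X+\eta\tilde G$, with $\tilde G$ an independent Gaussian tensor. Gaussian contractions have norm $O_{\mathbb P}(1)$, so Weyl's inequality gives the claim. ∎

For flat directions and $d\ge5$, this error is $o_{\mathbb P}(1/N)$, even for Bernoulli noise.

# Supplementary Materials

## A Basic settings

Put $n=n_1\cdots n_d$ and identify tensors with vectors in $\mathbb R^n$. Let $\mathcal E$ be the range of $P$, let $p_I=Pe_I$, and let $\epsilon=\max_IP_{II}$.

The entries of the $R(\mathbf a)$ are inner products of $T$ with tensors that span $\mathcal E$. Since the signal is deterministic, observing them is equivalent to observing $PX$. The group $\mathcal G$ acts by $O=O_1\otimes\cdots\otimes O_d$. This action commutes with $P$ and fixes the signal. Invariant statistics are therefore exactly the $\mathcal G$-invariant functions of $PX$.

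From $P\preceq\sum_{|S|=2}\Pi_S$ we get
$$1/n\le\epsilon\le C\alpha^{d-2},\qquad \operatorname{rank}P\le N^2m^{d-2}.\tag{A.1}$$

**Polynomials.** Polynomials on $\mathcal E$ are extended to $\mathbb R^n$ by composition with $P$. Their degrees never depend on $N$. We use the inner product $\langle Q,\tilde Q\rangle=(Q(\nabla)\tilde Q)(0)$ and its norm $\|Q\|$.

Different degrees are orthogonal. If $Q(u)=\langle B,u^{\otimes r}\rangle$, then $\|Q\|^2\le r!\,|B|^2$, with equality for symmetric $B$. Consequently, $\|Q\tilde Q\|$ and $\|Q(\nabla)\tilde Q\|$ are at most $C\|Q\|\|\tilde Q\|$. With $\Delta$ the Laplacian, the Hermite polynomial $H_Q=e^{-\Delta/2}Q$ satisfies
$$\mathbb E\,Q(\nabla)f(G)=\mathbb E\,f(G)H_Q(G),\qquad \mathbb E\,H_Q(G)H_{\tilde Q}(G)=\langle Q,\tilde Q\rangle.\tag{A.2}$$

**Cumulant tensors.** Schur's inequalities state that $\|U\circ\tilde U\|\le\|U\|\|\tilde U\|$, and that $\|U\circ\tilde U\|\le\max_iU_{ii}\,\|\tilde U\|$ if $U\succeq0$. The map $\Xi_k:e_I\mapsto p_I^{\otimes k}$ has Gram matrix $P^{\circ k}$. Hence, with $B_k=\sum_Ip_I^{\otimes k}$,
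$$\|\Xi_k\|^2=\|P^{\circ k}\|\le\epsilon^{k-1},\qquad |B_k|^2=s_k\le\epsilon^{k-2}\operatorname{rank}P\quad(k\ge2).\tag{A.3}$$
A *flattening* of a tensor of order $k$ is the associated map from $\mathcal E^{\otimes(k-j)}$ to $\mathcal E^{\otimes j}$, where $0<j<k$. The flattenings of $B_k$ are $\Xi_j\Xi_{k-j}'$ and have norm at most $\epsilon^{(k-2)/2}$.

Choose $K\ge4$ so that $s_k\le n^{-10}$ for all $k>K$ and large $N$. For $0\le\theta\le\pi/2$, with $G$ independent of $X$, set
$$X^\theta=X\sin\theta+G\cos\theta,\qquad V^{(k)}(u)=\frac{\kappa_k}{k!}\langle B_k,u^{\otimes k}\rangle,\qquad V_\theta=\sum_{k=3}^K(\sin\theta)^kV^{(k)}.$$
Write $V=V_{\pi/2}$, so that $\|V\|=\sigma_N$. A dot denotes differentiation in $\theta$.

**Test functions.** For measurable $F_0:\mathcal E\to[-1,1]$, define
$$F(x)=\mathbb E\,F_0(Px+n^{-2}PG),\qquad \Lambda_\theta(Q)=\mathbb E\,[Q(\nabla)F(X^\theta)].$$
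All estimates below are uniform in $F_0$ and $\theta$. We use the cumulant expansion [KKP]: for a centred variable $\xi$,
$$\mathbb E\,\xi g(\xi)=\sum_{k=1}^{L-1}\frac{\kappa_{k+1}(\xi)}{k!}\mathbb E\,g^{(k)}(\xi)+O_L\big(\mathbb E|\xi|^{L+1}\|g^{(L)}\|_\infty\big).\tag{A.4}$$

In case (a) of Assumption 2.3, define $\eta=\epsilon^{1/4}$. In both cases, for large $N$,
$$n^{-1/2}\le\eta\le1,\qquad \rho:=\sqrt\epsilon/\eta\le N^{-c}.$$

## B Cumulant expansions for bounded statistics

**Lemma B.1.** *Let $\mathcal J$ be a set of boundedly many multi-indices, and let $X^\theta_{\mathcal J^c}$ be $X^\theta$ with those entries set to zero. For $Q$ homogeneous of degree $r$ and $y\in\mathbb R^n$,*
$$\big|\mathbb E\,Q(\nabla)F(y+X^\theta_{\mathcal J^c})\big|\le C\eta^{-r}\|Q\|.$$
*Also, $\mathbb EF(X)=\mathbb EF_0(PX)+o(1)$.*

*Proof.* By (A.2), if $|f|\le1$ and $f_s(y)=\mathbb Ef(y+sPG)$, then
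$$|Q(\nabla)f_s|\le s^{-r}\|Q\|.\tag{B.1}$$
In particular $|Q(\nabla)F|\le n^{2r}\|Q\|$. We may therefore discard events whose probability is smaller than every power of $n$.

In case (a), suppose the entry law dominates $c_0$ times Lebesgue measure on $[x_0-2h,x_0+2h]$. Let $U$ be uniform on $[x_0-h,x_0+h]$, and let $Z$ be an independent standard normal. Given $|\eta Z|\le h$, the variable $U+\eta Z$ lies in the larger interval and has density at most $1/(2h)$. Its law is thus a mixture component of the entry law, with weight $q=2hc_0$. Let $\chi_I$ indicate that entry $I$ is drawn from this component. Removing the conditioning on $Z$ in all entries costs at most $2ne^{-h^2/(2\eta^2)}$ in total variation.

In case (b), put $\chi_I=q=1$.

We have $\sum_Ip_Ip_I'=P$ and $|p_I|^2\le\epsilon$. The matrix Chernoff inequality [Tr] gives $\sum_I\chi_Ip_Ip_I'\succeq(q/2)P$ except with probability $ne^{-q/(8\epsilon)}$. On the good event, condition on everything except the Gaussian summands. Then $PX^\theta_{\mathcal J^c}$ is Gaussian with covariance at least
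$$\eta^2\sum_{I\notin\mathcal J}\chi_Ip_Ip_I'\succeq\eta^2(q/2-|\mathcal J|\epsilon)P\succeq c\eta^2P.$$
The first claim follows from (B.1).

For the second, take $\mathcal J=\varnothing$ and $\theta=\pi/2$. Translating such a Gaussian law by $v\in\mathcal E$ changes it by at most $C|v|/\eta$ in total variation. Finally, $n^{-2}\mathbb E|PG|/\eta\le1/n$. ∎

The next lemma removes the factor $\eta^{-r}$. It requires no bound on $\sigma_N$.

**Lemma B.2.** *For each fixed $r$ and all large $N$, $|\Lambda_\theta(Q)|\le2\|Q\|$ for every homogeneous $Q$ of degree $r$.*

*Proof.* Let $b_r$ be the supremum of $|\Lambda_\theta(Q)|$ over $\theta$, $F_0$ and such $Q$ with $\|Q\|=1$. Lemma B.1 gives $b_r\le C\eta^{-r}$.

Take such a $Q$, with symmetric coefficient tensor $B\in\mathcal E^{\otimes r}$. Let $B^{\rm o}$ retain only the entries $B_{I_1\cdots I_r}$ whose indices are distinct. For $r\le1$ nothing is removed. For $r\ge2$,
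$$|B-B^{\rm o}|^2\le\binom r2\sum_I|B(p_I,p_I,\cdot)|^2\le\binom r2\epsilon\sum_I|B(p_I,\cdot)|^2=\binom r2\epsilon|B|^2.\tag{B.2}$$
By independence, the multilinear form $\langle B^{\rm o},(X^\theta)^{\otimes r}\rangle$ has second moment $r!|B^{\rm o}|^2\le1$. Therefore
$$\big|\mathbb E\,\langle B^{\rm o},(X^\theta)^{\otimes r}\rangle F(X^\theta)\big|\le1.\tag{B.3}$$

In each monomial of (B.3), apply (A.4) successively to its $r$ variables. Each remainder contains at least $L$ derivatives of $F$, all along vectors $p_I$ of length at most $\sqrt\epsilon$. Conditioning on these $r$ variables and using Lemma B.1 bounds it by $C\rho^L$. The remainders sum to at most $Cn^{r/2}\rho^L$, which is $o(1)$ for a large fixed $L$.

The other terms are bounded multiples of $\Lambda_\theta(Q_{k_1\cdots k_r})$, where $1\le k_i<L$ and $Q_{k_1\cdots k_r}$ has coefficient tensor $(\Xi_{k_1}\otimes\cdots\otimes\Xi_{k_r})B^{\rm o}$. The term with all $k_i=1$ has multiplier one, and $\|Q_{1\cdots1}-Q\|\le C\sqrt\epsilon$ by (B.2). A term of degree $r+j$ has norm at most $C\epsilon^{j/2}$ by (A.3). Hence
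$$b_r\le1+o(1)+C\sqrt\epsilon\,b_r+C\sum_{j=1}^{rL}\epsilon^{j/2}b_{r+j}.\tag{B.4}$$

We have $\sqrt\epsilon\le\rho$ and $\epsilon^{j/2}\eta^{-j}\le\rho$. Induction on $h$, for all $r$ simultaneously, gives $b_r\le C_{r,h}(1+\eta^{-r}\rho^h)$. Taking $h$ large shows that each $b_r$ is bounded. Then (B.4) gives $b_r\le1+o(1)$. ∎

For an antisymmetric matrix $\Theta$, write $L_\Theta f(u)=\langle\Theta u,\nabla f(u)\rangle$.

**Lemma B.3.** *For every polynomial $Q$ on $\mathcal E$,*
$$\frac{d}{d\theta}\Lambda_\theta(Q)=\Lambda_\theta(Q\dot V_\theta)+O(n^{-5}\|Q\|).\tag{B.5}$$
*If $\Theta$ commutes with $P$, $\|\Theta\|\le1$, and $F_0$ is invariant under all $e^{s\Theta}$, then*
$$\Lambda_\theta(L_\Theta Q)=-\Lambda_\theta(Q\,L_\Theta V_\theta)+O(n^{-5}\|Q\|).\tag{B.6}$$

*Proof.* Put $f=Q(\nabla)F$. The left side of (B.5) is
$$\sum_I\mathbb E\,(X_I\cos\theta-G_I\sin\theta)\,\partial_If(X^\theta).$$
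Apply (A.4) to $X_I$ and Gaussian integration by parts to $G_I$. The second-order terms cancel. The cumulants of orders $3$ to $K$ give $\Lambda_\theta(Q\dot V_\theta)$. Those of orders $K<k\le L$ contribute $O(\sqrt{s_k}\|Q\|)=O(n^{-5}\|Q\|)$ by Lemma B.2. By Lemma B.1, the remainders total at most $Cn\eta^{-\deg Q}\rho^L\|Q\|$. Taking $L$ large proves (B.5).

For (B.6), note that $L_\Theta F=0$. We have $Q(\nabla)(x_Jg)=x_JQ(\nabla)g+(\partial_JQ)(\nabla)g$. Together with antisymmetry, this gives $(L_\Theta Q)(\nabla)F=L_\Theta f$. Thus
$$\Lambda_\theta(L_\Theta Q)=\sum_{I,J}\Theta_{IJ}\,\mathbb E\,X^\theta_J\,\partial_If(X^\theta).$$
Apply (A.4) to $X^\theta_J$. The second cumulant contributes zero by antisymmetry. The cumulant of order $k\ge3$ multiplies $Q$ by
$$\frac{\kappa_k\sin^k\theta}{(k-1)!}\sum_{I,J}\Theta_{IJ}u_Iu_J^{k-1}=-\sin^k\theta\;L_\Theta V^{(k)}(u),\qquad u\in\mathcal E.$$
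The terms with $k>K$ and the remainders are bounded as before. ∎

## C Likelihood ratios and proofs for §3

Call a sequence of polynomials *diffuse* if its homogeneous components have degrees between $3$ and $K$, have bounded norms, and have symmetric coefficient tensors whose flattenings all tend to zero in operator norm. Define $\mathrm{He}_j(z;s^2)$ by
$$e^{wz-w^2s^2/2}=\sum_j\mathrm{He}_j(z;s^2)\,w^j/j!.$$

**Lemma C.1.** *If $D_1,\dots,D_j$ are diffuse, then $\|D_1\cdots D_j\|^2\le j!\prod_i\|D_i\|^2+o(1)$. If $D$ is diffuse and $\|D\|\to s$, then $H_D(G)\Rightarrow\mathcal N(0,s^2)$ and*
$$H_{D^j}(G)-\mathrm{He}_j(H_D(G);s^2)\longrightarrow0\quad\text{in }L^2.$$

*Proof.* Let each $Q_b$ be a product of homogeneous diffuse polynomials. The diagram formula [Ja, Chapter 3] expresses $\mathbb E\prod_bH_{Q_b}(G)$ as a sum of complete contractions of their coefficient tensors. The sum runs over pairings of indices with no pair inside a single $Q_b$.

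Suppose that one tensor shares some, but not all, of its indices with a second tensor. Contracting these two first gives a tensor of norm $o(1)$, by the flattening bound. By Cauchy–Schwarz, the remaining contraction is bounded by the product of the norms. So only pairings that match whole tensors survive.

These pairings give exactly the diagram formula for Wick products of jointly Gaussian variables with covariances $\langle D_i,D_{i'}\rangle$. The first claim follows because the resulting permanent is at most $j!\prod_i\|D_i\|^2$. The second follows from the method of moments. For the third, expand the square and use that the $j$th Wick power of a Gaussian variable is its Hermite polynomial. ∎

**Lemma C.2.** *Let $D=\sum_kD^{(k)}$ be diffuse, with homogeneous components $D^{(k)}$, and put $D_\theta=\sum_k(\sin\theta)^kD^{(k)}$. Let $\mathcal F$ be a $\sigma$-field on $\mathcal E$ for which $H_D$ is measurable. Suppose that for each $j\ge0$, uniformly in $\theta$ and in $\mathcal F$-measurable $F_0$,*
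$$\Lambda_\theta\big((D-D_\theta)^j(\dot V_\theta-\dot D_\theta)\big)\longrightarrow0.\tag{C.1}$$
*Then the laws $\mu$ of $PX$ and $\gamma$ of $PG$ on $\mathcal F$ are mutually contiguous, at total variation distance $\mathsf{tv}(\|D\|)+o(1)$. Under $\gamma$, the density $\ell$ of the absolutely continuous part of $\mu$ is uniformly integrable and equals $\exp(H_D-\|D\|^2/2)+o_{\mathbb P}(1)$.*

*Proof.* Passing to subsequences, assume $\|D\|\to s$. Fix $r$ and put
$$\psi(\theta)=\sum_{j=0}^r\frac1{j!}\Lambda_\theta\big((D-D_\theta)^j\big).$$
By (B.5) and (C.1), its derivative telescopes:
$$\psi'(\theta)=\frac1{r!}\Lambda_\theta\big((D-D_\theta)^r\dot D_\theta\big)+o(1).$$
The polynomial here has at most $K(r+1)$ homogeneous components. Also, $\|D-D_\theta\|\le\|D\|$ and $\|\dot D_\theta\|\le K\|D\|$. Lemmas B.2 and C.1 give
$$|\psi(\pi/2)-\psi(0)|\le\delta_r+o(1),\qquad \delta_r=\pi K\sqrt{K(r+1)}\,\frac{\sqrt{(r+1)!}}{r!}\,s^{r+1},$$
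and $\delta_r\to0$ as $r\to\infty$.

By Lemma B.1, $\psi(\pi/2)=\int F_0\,d\mu+o(1)$. By (A.2), $\Lambda_0(Q)=\mathbb EF(G)H_Q(G)$. We may replace $F(G)$ by $F_0(PG)$ here at a cost $O(n^{-3/2}\|Q\|)$. Indeed, the derivative along $v\in\mathcal E$ of $H_Q$ times the Gaussian density has $L^1$ norm $\mathbb E|H_{\langle v,\cdot\rangle Q}(G)|\le C|v|\|Q\|$.

Put $h_r(z)=\sum_{j\le r}\mathrm{He}_j(z;s^2)/j!$. Lemma C.1 now gives $\psi(0)=\int F_0\,h_r(H_D)\,d\gamma+o(1)$. Taking the supremum over $F_0$ yields
$$\int|\ell-h_r(H_D)|\,d\gamma\le\delta_r+o(1).$$
The variables $H_D$ are tight, and $h_r(z)\to e^{z-s^2/2}$ locally uniformly. This proves the formula for $\ell$.

The limit law of $\ell$ is that of $e^{sZ-s^2/2}$, with $Z$ standard normal. It is positive and has mean one. Since $\int\ell\,d\gamma\le1$, uniform integrability follows, and Le Cam's first lemma gives mutual contiguity. Finally, $d_{\rm TV}(\mu,\gamma)=\int(1-\ell)_+\,d\gamma\to\mathsf{tv}(s)$. ∎

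**Lemma C.3.** *Assume only Assumption 2.1, and define the $V^{(j)}$ using any orthogonal projection $P$. If $\|V^{(k)}\|\to\infty$ and $\|V^{(j)}\|$ is bounded for $3\le j<k$, then $d_{\rm TV}(PX,PG)\to1$.*

*Proof.* Put $Q=V^{(k)}/\|V^{(k)}\|$. Then $H_Q$ is a function of the projection, and $\mathbb EH_Q(G)^2=1$.

Define the Appell polynomials of an entry $\xi$ by the formal identity $\sum_j\mathsf A_j(x)w^j/j!=e^{wx}/\mathbb Ee^{w\xi}$. They satisfy $\mathbb E\mathsf A_j(\xi)=0$ for $j\ge1$. Let $\mathsf A$ be the linear map that sends $\prod_Ix_I^{j_I}$ to $\prod_I\mathsf A_{j_I}(x_I)$. Products involving different sets of variables are orthogonal, and each set supports boundedly many monomials. Hence $\mathbb E(\mathsf A\tilde Q(X))^2\le C\|\tilde Q\|^2$ for every polynomial $\tilde Q$.

Comparing generating functions gives
$$H_Q=\mathsf A\exp\Big(\sum_{j=3}^kV^{(j)}(\nabla)\Big)Q=\|V^{(k)}\|+\mathsf A\exp\Big(\sum_{j=3}^{k-1}V^{(j)}(\nabla)\Big)Q.$$
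The last term, evaluated at $X$, is bounded in $L^2$. So $H_Q(X)\to\infty$ in probability, while $H_Q(G)$ is tight. ∎

**Proof of Theorem 3.1.** Pass to a subsequence along which each $\|V^{(k)}\|$, $k\le K$, converges in $[0,\infty]$. If some limit is infinite, Lemma C.3 applies. Otherwise $V$ is diffuse by §A. Apply Lemma C.2 to the Borel $\sigma$-field with $D=V$, for which (C.1) is trivial. ∎

**Proof of Proposition 2.1.** The tensor $(A_1\otimes\cdots\otimes A_d)X$ is an invariant function of $PX$. For the projection $A_1\otimes\cdots\otimes A_d$, we have $s_3=\prod_l(m^2/n_l)\to\infty$. Apply Lemma C.3. ∎

**Proof of Proposition 3.1.** Insert (3.1) into $s_k$. The terms are indexed by tuples $(S_1,\dots,S_k)$ with $|S_j|\le2$. Let $u_l$ be the number of these sets that contain $l$. Mode $l$ contributes the factor $\pi_{2(k-u_l),l}$ if $u_l\ge1$, with $\pi_{0,l}=n_l$. It contributes $\pi_{k,l}^2$ if $u_l=0$. Each term is therefore at most
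$$N^{e-d(k-2)+o(1)},\qquad e=\sum_j|S_j|-\Big|\bigcup_jS_j\Big|.$$
We have $e\le2k-2$, with equality only if all the $S_j$ equal one pair $\{s,t\}$. That term is $n_sn_t\prod_{l\ne s,t}\pi_{k,l}^2$.

It follows that $s_k=o(1)$ unless $(d,k)$ is $(3,3)$, $(3,4)$ or $(4,3)$. In the last two cases only the terms with $e=2k-2$ survive. For $(d,k)=(3,3)$ we must add the terms with $e=3$. With $\{s,t,l\}=\{1,2,3\}$, these are as follows.

- The three distinct pairs contribute $1$, in six orders.
- Two copies of $\{s,t\}$ and one of $\{s,l\}$ contribute $n_s\pi_{4,l}$, in three orders.
- Two copies of $\{s,t\}$ and a singleton inside it contribute $O(N\pi_{3,l}^2)$. This is an $O(1/N)$ fraction of $n_sn_t\pi_{3,l}^2$.

Thus $\sigma_N^2$ equals the stated expression up to a factor $1+o(1)$ and an additive $o(1)$. These change $\mathsf{tv}(\sigma_N)$ by $o(1)$. ∎

## D Invariant statistics

A bar denotes the Haar average over $\mathcal G$ of a polynomial or tensor. It is the orthogonal projection onto the invariants. Put $\tau=m\alpha\le N^{-\delta}$ and $\nu_l=\dim W_l^\perp$. Since $\alpha\ge m/N$, we have $m=o(\sqrt N)$ and $\nu_l\sim n_l$.

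### D.1 Overlaps of rotated cumulant tensors

**Lemma D.1.** *Let $O$ be Haar distributed on $\mathcal G$, and let $Z_k=\langle O^{\otimes k}B_k,B_k\rangle$. For each $k\ge3$ and each finite $p$,*
$$Z_k-6\cdot1_{\{d=k=3\}}\prod_l\frac{|A_l\mathbf 1|^2}{n_l}\longrightarrow0\quad\text{in }L^p.$$

*Proof.* We have $Z_k=\sum_{I,J}(PO)_{IJ}^k$. Insert (3.1) and use $A_lO_l=A_l$. Apart from its coefficient, the term indexed by $(S_1,\dots,S_k)$ is
$$\prod_l\zeta_l(u_l,k-u_l),\qquad \zeta_l(u,v)=\sum_{i,j}(O_l)_{ij}^u(A_l)_{ij}^v,$$
where $u_l$ counts the sets that contain $l$. The factors are independent. We estimate one factor, dropping $l$ from $O_l$, $A_l$ and $\zeta_l$.

*Case $v\ge2$.* If $u\ge1$, then $|\zeta|\le\|O^{\circ u}\|\operatorname{Tr}A^{\circ v}\le\tau$, because $A^{\circ v}\succeq0$. If $u=0$, then $v\ge3$ and $|\zeta|\le\alpha\sum A_{ij}^2\le\tau$.

*Case $v\le1$, fluctuations.* In the Hilbert–Schmidt metric, $\zeta$ is $2u\sqrt N$-Lipschitz if $v=0$, and $u\sqrt m$-Lipschitz if $v=1$. An $L$-Lipschitz function on $SO(\nu)$ deviates from its mean by more than $s$ with probability at most $2e^{-c\nu s^2/L^2}$ [Me, Theorem 5.17]. In $L^p$, the variable $\zeta-\mathbb E\zeta$ is therefore $O(1)$ if $v=0$ and $o(1)$ if $v=1$.

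*Case $v\le1$, means.* Write $O=\Pi+U$, where $\Pi$ projects onto $W_l$, and put $h_i=1-\Pi_{ii}$. Then $U_{ij}$ is distributed as $\sqrt{h_ih_j}$ times a coordinate of a uniform unit vector in $\mathbb R^{\nu_l}$. Since $\Pi-A$ is a projection of rank at most $r_0$,
$$\sum|\Pi_{ij}|^3\le4(\tau+r_0),\qquad \mathbb E\sum O_{ij}^4\le C.$$
If $u+v\ge4$, then $|\zeta|\le\sum(O_{ij}^4+A_{ij}^4)$, so its mean is bounded. The two remaining means are
$$\mathbb E\zeta(3,0)=\sum\Pi_{ij}^3+\frac{3h'\Pi h}{\nu_l}=O(1),\qquad \mathbb E\zeta(2,1)=\sum\Pi_{ij}^2A_{ij}+\frac{h'Ah}{\nu_l}=\frac{|A\mathbf 1|^2}{n_l}+o(1).$$
The last equality uses $|\sum\Pi_{ij}^2A_{ij}|\le\alpha(m+r_0)$ and $|h-\mathbf 1|^2\le m+r_0$.

All factors are thus bounded in $L^p$, and a product tends to zero unless $u_l\ge k-1$ for every $l$. Since $\sum_lu_l\le2k$, this requires $d=k=3$, with $S_1,S_2,S_3$ the three distinct pairs. There are six such terms. Each has coefficient one and value $\prod_l\zeta_l(2,1)$. ∎

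### D.2 Integration by parts on the group

Let $(f_i)$ be an orthonormal basis of $W_l^\perp$. Below, $\Theta$ ranges over the matrices $f_if_j'-f_jf_i'$, $i<j$, acting in mode $l$, for all $l$. There are at most $N^2$ of them. Each has norm one and commutes with $P$. They act on tensor powers of $\mathcal E$ as derivations.

The Casimir operator is $\Omega=-\sum_\Theta\Theta^2$ on tensors, and $\Omega=-\sum_\Theta L_\Theta^2$ on polynomials. Its kernel consists of the invariants. On an irreducible representation of $SO(\nu)$ with highest weight $\lambda\ne0$, the Casimir eigenvalue is $\sum_i\lambda_i(\lambda_i+\nu-2i)\ge\nu-1$. So the pseudo-inverse satisfies $\|\Omega^{-1}\|\le C/N$. Define
$$\mathcal TQ=\sum_\Theta(L_\Theta\Omega^{-1}Q)(L_\Theta V_\theta).$$

Let $F_0$ be invariant. Apply (B.6) to $L_\Theta\Omega^{-1}Q$ and sum over $\Theta$. This gives
$$\Lambda_\theta(Q)=\Lambda_\theta(\bar Q)+\Lambda_\theta(\mathcal TQ)+O(n^{-4}\|Q\|).\tag{D.1}$$

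**Lemma D.2.** *We have $\|\mathcal TQ\|\le C\sqrt\tau\,\|Q\|$. For each fixed $j\ge1$, $\|\overline{\mathcal T^j\dot V_\theta}\|\to0$ uniformly in $\theta$.*

*Proof.* On $\mathcal E^{\otimes r}\otimes\mathcal E^{\otimes k}$, put $\mathcal S=\sum_\Theta(\Theta\Omega^{-1})\otimes\Theta$. If $Q$ has coefficient tensor $B$, not necessarily symmetric, then $\mathcal TQ$ is a bounded linear combination of the polynomials with coefficient tensors $\mathcal S(B\otimes B_k)$, $3\le k\le K$.

On a pair of indices belonging to mode $l$,
$$\sum_{i<j}(f_if_j'-f_jf_i')^{\otimes2}=\omega\omega'-\mathrm{Swap},\qquad \omega=\sum_if_i\otimes f_i.\tag{D.2}$$
Here Swap exchanges the two factors of $W_l^\perp\otimes W_l^\perp$ and vanishes on its orthogonal complement. The operator $\sum_\Theta\Theta\otimes\Theta$ is a sum of $drk$ operators of the form (D.2). Hence $\mathcal S$ commutes with $\mathcal G$, and $\|\mathcal S\|\le C$.

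For the first claim, let $f\in W_l^\perp$ be a unit vector. Let $B_k[f]$ be the contraction of one mode-$l$ index of $B_k$ with $f$, and let $\Pi_f$ act as $ff'$ in mode $l$. By (A.3),
$$|B_k[f]|^2=\operatorname{Tr}\big(P\Pi_fP\,P^{\circ(k-1)}\big)\le\epsilon\operatorname{Tr}(P\Pi_f)\le\epsilon Nm^{d-2}\le CN\tau.$$
We used $P\preceq\sum_{|S|=2}\Pi_S$, and $\Pi_S\Pi_f=0$ for $l\notin S$. By (A.1) and (A.3), also $|B_k|^2\le CN^2\tau$.

Put $\tilde B=\Omega^{-1}B$ and apply (D.2) to $\tilde B\otimes B_k$. The swap gives a tensor of norm at most $|\tilde B||B_k|$. The operator $\omega\omega'$ gives one of norm at most $\sqrt N\,|\tilde B|\sup_f|B_k[f]|$. Both bounds are at most $CN\sqrt\tau\,|\tilde B|\le C\sqrt\tau\,|B|$. This proves the first claim.

For the second, put $B_k^\circ=B_k-\bar B_k$. The operator $\mathcal S$ annihilates a product if either factor is invariant. So $\mathcal T^j\dot V_\theta$ is a bounded linear combination of polynomials with coefficient tensors
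$$\mathcal S_j(B^\circ_{k_0}\otimes\cdots\otimes B^\circ_{k_j}),\qquad \mathcal S_1=\mathcal S,\quad \mathcal S_j=\mathcal S(\mathcal S_{j-1}\otimes\mathrm{Id}).$$
The operators $\mathcal S_j$ are bounded and commute with Haar averaging. Since averaging is an orthogonal projection,
$$\Big|\overline{B^\circ_{k_0}\otimes\cdots\otimes B^\circ_{k_j}}\Big|^2=\mathbb E\prod_{i=0}^j\langle O^{\otimes k_i}B^\circ_{k_i},B^\circ_{k_i}\rangle=\mathbb E\prod_{i=0}^j(Z_{k_i}-\mathbb EZ_{k_i}).$$
This tends to zero by Lemma D.1 and Hölder's inequality. ∎

### D.3 Proof of Theorem 2.1

We apply Lemma C.2 to the invariant $\sigma$-field, with $D=\bar V$. Averaging does not increase the norms of flattenings, and Lemma D.1 gives
$$\|\bar V\|^2=\sum_{k=3}^K\frac{\kappa_k^2}{k!}\,\mathbb EZ_k=t_N^2+o(1).\tag{D.3}$$
Since $|t_N|\le|\kappa_3|$, the polynomial $D$ is diffuse. Also, $H_D$ is invariant.

Let $Q=(D-D_\theta)^j$. It is invariant and has bounded norm. Multiplication by $Q$ therefore commutes with $\mathcal T$ and with averaging. We also have $\|\dot V_\theta\|\le CN$. Iterating (D.1) a fixed number $h$ of times gives
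$$\Lambda_\theta(Q\dot V_\theta)=\sum_{i=0}^{h-1}\Lambda_\theta\big(Q\,\overline{\mathcal T^i\dot V_\theta}\big)+\Lambda_\theta(Q\,\mathcal T^h\dot V_\theta)+o(1).$$
The term $i=0$ is $\Lambda_\theta(Q\dot D_\theta)$. The terms $i\ge1$ tend to zero by Lemmas B.2 and D.2. The last term is $O(N\tau^{h/2})$, which tends to zero when $h>2/\delta$. This verifies (C.1).

Lemma C.2 and (D.3) now give contiguity, uniform integrability and (2.3). For $d\ge4$ they also give (2.2).

For $d=3$, it remains to identify $H_D$. Write $\mathbf a_*=(a,b,c)$ and consider the invariant cubic
$$\Gamma(u)=\tfrac16\operatorname{Tr}\Phi_3(u,\mathbf a_*)^3=\sum_{i,j,k}\langle u,e_i\otimes e_j\otimes c\rangle\langle u,a\otimes e_j\otimes e_k\rangle\langle u,e_i\otimes b\otimes e_k\rangle.$$
In $\|\Gamma\|^2$, the identity pairing of the three factors contributes $n$. The transpositions contribute $n_1$, $n_2$ and $n_3$, and each three-cycle contributes $1$. Thus $\|\Gamma\|^2=n+N+2$. By invariance,
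$$\langle\Gamma,\bar V\rangle=\langle\Gamma,V\rangle=\kappa_3\sum_I\Gamma(e_I)=\kappa_3\sum_{i,j,k}a_ib_jc_k=t_N\sqrt n.$$
Together with (D.3), this gives $\|\bar V-t_N\Gamma/\sqrt n\|\to0$.

Finally, $H_\Gamma(u)=\Gamma(u)-N\langle u,a\otimes b\otimes c\rangle$ and $N/\sqrt n\to0$. Under Gaussian noise $Y_N=\Gamma(G)/\sqrt n$. Hence $H_D(G)-t_NY_N\to0$ in $L^2$, which proves (2.2). The signal entered only through the bound $\dim W_l\le\dim\mathcal A_l+r_0$, so the convergence is uniform over it. ∎
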